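\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{ExampleDef}{Example}[section]
\newcommand{\Example}[2]{\begin{ExampleDef}\label{#2}\rm\small #1\hfill$\Box$\end{ExampleDef}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\Large \bf Finite Neuron Creation in MinMax Networks \par} \vspace{1em}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A MinMax network adds maxima and minima of linear functions, and creates new neurons when an error persists. Lohmiller, Gassert and Slotine left open how to make this growth stop at a topology which represents the target exactly. Approximation results do not answer the question, since the error can tend to zero while the network grows forever.

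This paper gives an answer for every continuous piecewise linear target on a convex polytope, in every dimension, with the error measured on the whole polytope. No genericity or non-degeneracy is assumed. The cost is the error norm plus a small weight penalty, which causes no bias, and each learning step is a convex program.
\begin{itemize}
\item Below a threshold, the excess of the cost over its minimum contracts by a fixed factor at each step. Neither the threshold nor the factor depends on the number of neurons or on the shape of their regions. In particular, false equilibria cannot accumulate at the optimum, even along networks of growing size.
\item Duplicating basic neurons and inserting zero neurons, by a rule which needs no prior knowledge of the target, ends after a bounded number of rounds from any initial network. The error then converges exponentially to zero without further growth.
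\end{itemize}
The proof shows that the weights of any such network can shrink its error towards the edges of the target, however many surplus neurons have gathered there.
\end{abstract}

\section{Introduction}

This paper studies when a growing network can stop growing. The MinMax networks of \cite{LGS} are sums of $\max$ and $\min$ neurons, each made of linear basic neurons. When learning stalls, a basic neuron is duplicated or a neuron with zero weights is inserted. In the simulations of \cite{LGS} this recovers piecewise linear targets exactly. That paper closes by asking for a finite creation principle which finds a \emph{correct topology}, meaning one with an error-free choice of weights.

On a fixed finite set of measurements, growth can end by memorization, as in \cite{Tiny} for other networks. The size then depends on the number of measurements and the target need not be found. We therefore measure the error everywhere. Let $\Omega\subset\mathbb{R}^N$ be a compact convex polytope with interior, let $y$ be continuous on $\Omega$ with finitely many affine pieces, and let the measurement weight $\alpha$ be positive and Lipschitz on $\Omega$. Write $\|g\|^2=\int_\Omega\alpha^2g^2\,dx$.

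We use one $\max$ neuron with any number of basic neurons, and any number of $\min$ neurons with two basic neurons:
\begin{equation}
\hat y=\max_k\ell_k+\sum_j\min(z_j,-z_j)=P-Q,\qquad P=\max_k\ell_k,\quad Q=\sum_j|z_j|. \label{eq:net}
\end{equation}
The weights $W$ are the coefficients of the affine functions $\ell_k$ and $z_j$. Every target $y$ has this form, as recalled in section \ref{sec:min}. For a parameter $\lambda>0$ the cost is
\begin{equation}
U=\|r\|+\lambda m,\qquad r=\hat y-y,\qquad m=\sum_jm_j,\qquad m_j=|\nabla z_j|. \label{eq:cost}
\end{equation}
Weights are \emph{admissible} if every component of every $\nabla\ell_k$ lies in $[-1/\lambda,1/\lambda]$.

The error norm is not squared, as in the square-root lasso \cite{BCW}. With the quadratic cost $V=\frac12\|r\|^2$, the gradient of $U$ is proportional to $\partial V/\partial W+\lambda\|r\|\,\partial m/\partial W$. The penalty is thus a leakage which vanishes with the error, like the $e$-modification of adaptive control \cite{NA}.

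The following example shows what has to be overcome.

\Example{The pyramid $y=\max(0,1-\max(|x_1|,|x_2|))$ of \cite{LGS}, on $\Omega=[-2,2]^2$, is
$$
y=\max(1,x_1,-x_1,x_2,-x_2)-\tfrac12|x_1+x_2|-\tfrac12|x_1-x_2|.
$$
Outside the base of the pyramid, the edges of the $\max$ neuron coincide with those of the $\min$ neurons and cancel them. Learning has to produce this exact coincidence in a part of the domain where the target is flat.

Signed sums of ReLUs approximate the pyramid arbitrarily well. No finite sum equals it, because the gradient jump of such a sum is constant along each line. A rule which creates only ReLUs can thus drive the error to zero and never reach a correct topology.}{ex:pyr}

A second difficulty is that creation produces surplus neurons, whose regions become arbitrarily thin near the edges of the target. The regression rates of these regions degenerate, so the rate formula of \cite{LGS} gives no uniform bound. Surplus neurons are known to destroy the exponential convergence of gradient descent even when the target is a single ReLU \cite{XuDu}.

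Local exponential convergence is known for one $\max$ neuron \cite{Ghosh} and for a difference of two \cite{KanjLee}. Both results need the true numbers of pieces and a start near the true weights, and \cite{KanjLee} also needs the regions of the two neurons to subdivide each other. Closest to the present work are \cite{ZGJ,ZhouGe}. They obtain thresholds independent of the width, with polynomial convergence rates, for Gaussian inputs and targets which are two-layer networks. Such targets exclude the pyramid. For sparse combinations of smooth features, exponential convergence with surplus particles \cite{Chizat} and finite termination of greedy insertion \cite{SFW} are known under non-degeneracy assumptions. Growth by splitting is studied in \cite{HD,Split}, without exact recovery. To our knowledge, no earlier result gives a size-independent threshold or rate for arbitrary piecewise linear targets.

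Section \ref{sec:min} identifies the minimizer of (\ref{eq:cost}) and bounds the distance to it. Section \ref{sec:learn} proves the main estimate, a contraction of the cost which is uniform over all network sizes. Section \ref{sec:create} deduces a finite creation principle. Each theorem is stated after the derivation which proves it.

\section{Minimal networks and an error bound}\label{sec:min}

Throughout, $C$ and $c$ are positive constants which depend only on $\Omega$, $\alpha$ and $y$. They never depend on the network or on $\lambda$. ``Small'' means below such a constant. Null sets are ignored, and $a_\pm=\max(\pm a,0)$. An affine function is \emph{unit} if its gradient has length one.

We use two standard facts about a convex body $R$. Their constants depend only on the dimension, so they apply to arbitrarily thin regions.
\begin{itemize}
\item[(F1)] If $a\ne0$ is affine, then $|a|\le\theta\max_R|a|$ on at most a fraction $C\theta$ of $R$. Hence $|R|\max_Ra^2\le C\int_{R'}a^2$ for any subset $R'$ with at least half the volume.
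\item[(F2)] $R$ has an interior point, its \emph{centre}, with the following property. If $g$ is convex on $R$ and $a$ is an affine minorant which touches $g$ at the centre, then $|R|\max_Ra^2\le C\int_Rg^2$.
\end{itemize}
Both are affinely invariant. By John's theorem \cite{John} we may assume that $R$ lies between concentric balls of radii $1$ and $N$. Then (F1) is a bound on the volume of a slab. Fact (F2) follows from the interior estimate for convex functions \cite[section 6.3]{EG}: on the ball of radius $1/2$, both $|g|$ and its slope are at most $C$ times the mean of $|g|$ on the unit ball.

Fix a finite set $\cH$ of unit functions with distinct zero sets, including those of the facets of $\Omega$, such that $y$ is affine on each \emph{chamber} into which these hyperplanes cut $\Omega$. A \emph{wall} is a common facet of two chambers. Across a wall contained in $\{h=0\}$, the target equals an affine function minus $\kappa|h|$, for a real number $\kappa$.

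\begin{definition}\label{def:min}
Let $\cH_+$ contain those $h\in\cH$ which have a wall with $\kappa>0$, and let $q_h$ be the largest $\kappa$ among the walls of $h$. The minimal network is
$$
Q^*=\sum_{h\in\cH_+}q_h|h|,\qquad P^*=y+Q^*,\qquad m^*=\sum_{h\in\cH_+}q_h .
$$
\end{definition}

The function $P^*$ is convex across every wall, hence convex, hence the maximum of its finitely many affine pieces. This extension of the concave edges to whole hyperplanes is a classical construction, see \cite{BGH}. For an arbitrary network put
$$
u=P-P^*,\qquad v=Q-Q^*,\qquad \Delta=\|r\|+(m-m^*)_+ ,
$$
so that $r=u-v$. We show that $\Delta$ controls $u$ and $v$ separately.

\paragraph{Clusters.}
If $z_j$ has no zero in $\Omega$, subtract the constant $\min_\Omega|z_j|$ from $|z_j|$ and from all $\ell_k$. This changes neither $\hat y$ nor any slope. We always assume this normalization, and we disregard the $z_j$ which vanish identically. If $\cH_+$ is empty, then $m\le\Delta$ and $|v|\le C\Delta$, which is all we need; we then set $B=0$ below.

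Otherwise assign $z_j$ to the $h\in\cH_+$ which is nearest to $\pm z_j/m_j$ in the maximum norm on $\Omega$, and write $j\in h$. After a change of sign,
$$
z_j=m_j(h+e_j),\qquad \delta_j=\max_\Omega|e_j|\le C,\qquad |\nabla e_j|\le C\delta_j .
$$
Define
$$
Z_h=\sum_{j\in h}z_j,\qquad B(s)=\sum_jm_j\delta_j\,{\bf 1}[s\le\delta_j]\quad(s\ge0).
$$
With $\sigma=\sign h$, the identity $|z|=\sigma z+2(\sigma z)_-$ shows that the cluster of $h$ contributes
\begin{equation}
\sigma(Z_h-q_hh)+2\sum_{j\in h}(\sigma z_j)_-\quad\text{to }v,\qquad\text{where}\quad \sum_{j\in h}(\sigma z_j)_-\le B(|h|). \label{eq:split}
\end{equation}
This splitting, and the use of test functions to estimate it, follow \cite{ZGJ,ZhouGe}. Here the test functions must also eliminate the unknown convex function $P$.

\paragraph{Test functions.}
For $h\in\cH_+$ take a closed ball $D_h$ in the relative interior of a wall with $\kappa=q_h$. For $N=1$ this is a point. Use orthonormal coordinates $(s,x')$ with $s=h(x)$, and let $\langle\cdot\rangle$ be the mean over $x'\in D_h$. For a small $w\le1$ the cylinder $[-w,w]\times D_h$ lies in $\Omega$ and meets no other hyperplane of $\cH$.

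Let $\psi_h(s,x')$ be continuously differentiable in $s$, with
$$
0\le\psi_h\le2,\qquad\psi_h(0,x')=1,\qquad\psi_h=0\text{ for }|s|\ge w,\qquad\Big\langle\int(\partial_s^2\psi_h)^2ds\Big\rangle\le C .
$$
Let $s_j(x')$ be the zero of $z_j(\cdot,x')$, and put
$$
A_{hj}=\frac{|\partial_sz_j|}{m_j}\,\big\langle\psi_h(s_j(x'),x')\big\rangle,
$$
with $A_{hj}=0$ if $\partial_sz_j=0$. Integration against $\partial_s^2\psi_h$ gives $2m_jA_{hj}$ for $|z_j|$, gives $-2q_h$ for $y$, and gives a non-negative number for the convex function $P=r+y+Q$. Therefore
\begin{equation}
\sum_jm_jA_{hj}\ge q_h-C\|r\| . \label{eq:one}
\end{equation}
Summing over $h$, with $L_j=1-\sum_hA_{hj}$,
\begin{equation}
\sum_jm_jL_j\le m-m^*+C\|r\|\le C\Delta . \label{eq:test}
\end{equation}

We fix a small $\delta_0$ and then decrease $w$, so that the following holds for every choice of the $\psi_h$.
\begin{itemize}
\item Let $j\in h$ and $\delta_j\le\delta_0$. Then $z_j$ has no zero in the other cylinders, so
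\begin{equation}
L_j=1-b_j\big\langle\psi_h(-e_j(0,x')/b_j,\,x')\big\rangle,\qquad b_j=\partial_s(h+e_j)=1-\tfrac12|\nabla e_j|^2\in[\tfrac12,1]. \label{eq:near}
\end{equation}
Since $h+e_j$ is unit, $|\partial_se_j|\le|\nabla_{x'}e_j|$, and hence $\delta_j\le C\max_{D_h}|e_j|$. By (F1), $|e_j|\ge c_1\delta_j$ on at least half of $D_h$.
\item Let $\delta_j>\delta_0$. The only unit functions which vanish on $D_h$ are $\pm h$. By compactness, $\max_{D_h}|z_j/m_j|\ge c$ for every $h\in\cH_+$. The condition $|s_j(x')|\le w$ implies $|z_j(0,x')/m_j|\le w$, so (F1) gives $A_{hj}\le Cw$, with $C$ independent of $w$. Thus $L_j\ge\frac12$ for small $w$.
\end{itemize}
Now $w$ is fixed. We decrease $c_1$ so that $c_1\delta_j\le w$ for all $j$, and make three choices in (\ref{eq:test}).

First take $\psi_h=\psi_0(s)=(1-s^2/w^2)_+^2$. Then $L_j\ge c\delta_j^2$ in both cases, so
\begin{equation}
m\ge m^*-C\|r\|,\qquad\sum_jm_j\delta_j^2\le C\Delta . \label{eq:second}
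\end{equation}
The neurons with $\delta_j>\delta_0$ thus have total weight at most $C\Delta$. Since $A_{hj}\le1$, (\ref{eq:one}) gives $\sum_{j\in h}m_j\ge q_h-C\Delta$ for each $h$. Together with $m\le m^*+\Delta$ this yields
\begin{equation}
\Big|\sum_{j\in h}m_j-q_h\Big|\le C\Delta . \label{eq:mass}
\end{equation}

Next take $\psi_h=\psi_0(s)(1-\Gamma(|s|))$, where $\Gamma(s)=\int_0^\infty(s-b)_+\gamma(b)\,db$ with $\gamma\ge0$ and $\int\gamma^2\le1$. The function $\Gamma$ is non-decreasing and at most $1$ on $[0,1]$. Hence $L_j\ge\frac12\Gamma(c_1\delta_j)$ in both cases. The supremum over $\gamma$ in (\ref{eq:test}) shows that $b\mapsto\sum_jm_j(c_1\delta_j-b)_+$ has norm at most $C\Delta$ in $L^2(0,\infty)$. This function is at least $\frac{c_1}2B(2b/c_1)$, so
\begin{equation}
\int_0^\infty B(s)^2ds=\sum_{i,j}m_im_j\delta_i\delta_j\min(\delta_i,\delta_j)\le C\Delta^2 . \label{eq:B}
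\end{equation}

Finally take $\psi_h=\psi_0(s)(1+s\,p(x'))$ for one $h$, with $p$ affine and $|p|\le1$ on $D_h$, and take $\psi_0$ for the others. By (\ref{eq:near}) and the second case, $L_j\ge\langle e_jp\rangle-C\delta_j^2$ for $j\in h$, and $L_j\ge0$ for all other $j$. So $\bar e=\sum_{j\in h}m_je_j$ satisfies $\langle\bar ep\rangle\le C\Delta$ for every such $p$, and (F1) gives $\max_{D_h}|\bar e|\le C\Delta$. Also $|\partial_s\bar e|=\frac12\sum_{j\in h}m_j|\nabla e_j|^2\le C\Delta$. With (\ref{eq:mass}) we obtain
\begin{equation}
\max_\Omega|Z_h-q_hh|\le C\Delta . \label{eq:Z}
\end{equation}

Equations (\ref{eq:split}), (\ref{eq:B}) and (\ref{eq:Z}) give $\|v\|\le C\Delta$, and then $u=r+v$ gives $\|u\|\le C\Delta$. The first inequality of (\ref{eq:second}) gives $\lambda(m-m^*)\ge-\frac12\|r\|$ for small $\lambda$. This proves the following.

\begin{theorem}\label{th:bound}
For small $\lambda$, the minimal network is admissible and minimizes the cost (\ref{eq:cost}) over networks (\ref{eq:net}) of all sizes. The excess cost $E=U-\lambda m^*$ of any normalized network satisfies
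$$
E\ \ge\ \tfrac12\|r\|+\lambda(m-m^*)_+\ \ge\ \lambda\Delta,\qquad \|P-P^*\|+\|Q-Q^*\|\le C\Delta .
$$
\end{theorem}

Note that the minimizer has zero error at a fixed $\lambda>0$. The penalty only selects one of the many exact representations of $y$.

\section{Size-independent exponential learning}\label{sec:learn}

As in \cite{LGS}, a learning step freezes the information on which basic neuron is active where.

\begin{definition}\label{def:pattern}
A pattern of a network consists of a partition of $\Omega$ into convex bodies $R_k$, the regions, with $P=\ell_k$ on $R_k$, and of signs $\sigma_j(x)=\pm1$ with $|z_j|=\sigma_jz_j$. Basic neurons without a region are pruned. For other weights $W'$, put $P'_{\lin}=\ell'_k$ on $R_k$ and $Q'_{\lin}=\sum_j\sigma_jz'_j$.
\end{definition}

The step of \cite{LGS} forbids measurements to cross an edge. With a continuum of measurements this would fix all edges. We instead charge for each crossing, by a convex upper bound of the kind used in \cite{CPS}.

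\begin{definition}\label{def:step}
A learning step with tolerance $\zeta$ replaces $W$ by admissible weights $W'$ which minimize
\begin{equation}
\hat U(W')=\big\|\max\big(P'-Q'_{\lin}-y,\ \ y+Q'-P'_{\lin}\big)\big\|+\lambda m' \label{eq:Uhat}
\end{equation}
to within $\zeta$. A pattern of the new weights is then used for the next step.
\end{definition}

Since $P'_{\lin}\le P'$ and $Q'_{\lin}\le Q'$, the maximum in (\ref{eq:Uhat}) is at least $|r'|$. Both of its entries are convex in $W'$. Hence $\hat U$ is convex, $\hat U\ge U$, and $\hat U(W)=U(W)$. There is no step size to select.

The following example shows the mechanism of the proof.

\Example{Let $y=|x|$ on $[-1,1]$, $\alpha=1$, and $\hat y=\max(-x,\delta,x)$ with a surplus basic neuron at a small height $\delta$. Then $V=\delta^3/3$, and gradient descent in $\delta$ is the slow iteration $\delta\mapsto\delta-\delta^2$. In (\ref{eq:Uhat}), however, the height $\delta/2$ gives $\hat U^2=\int_{-\delta}^{\delta}(|x|-\delta/2)^2dx=\frac14\|r\|^2$, whatever $\delta$ is. The new error is $\frac12r(2x)$. It is the old error, shrunk towards the edge of the target.}{ex:bevel}

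We now construct trial weights which perform such a shrinking for any admissible network, around the faces of all dimensions at once. Let $t\le\frac14$ be small and $\tau=t^3$. Constants do not depend on $t$. We write
$$
f\approx g\qquad\text{if}\qquad\|f-g\|\le Ct^{3/2}\Delta=C\sqrt\tau\,\Delta .
$$
The aim is a single linear operator $\cT$, of norm about $1-t$, such that the trial weights turn $u$ into $\approx\cT u$ and $v$ into $\approx\cT v$. The cancellation between $u$ and $v$ in Example \ref{ex:pyr} is then preserved. We may assume $0<\Delta\le1$.

\paragraph{A majorant which is constant on each region.}
Let $\ell^*$ be a piece of $P^*$, and apply (F2) to $P-\ell^*$ on a chamber where $P^*=\ell^*$. The resulting affine minorant is valid on all of $\Omega$ and is bounded there by $C\|u\|$. Hence $P\ge\ell^*-C_0\Delta$ for every piece, that is, $u\ge-C_0\Delta$. We take $C_0\ge1$.

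The function $\varphi_k=\ell_k-P^*$ is concave, satisfies $\varphi_k\le u$ on $\Omega$, and equals $u$ on $R_k$. Its maximum $G_k$ over $\Omega$ is attained at one of the finitely many vertices $p$ of the chambers. For $x\in R_k$, concavity gives
$$
u(x)\le G_k\le2u\big(\tfrac{x+p}2\big)-u(x).
$$
Put $\mu_k=|G_k|+C_0\Delta$, and let $\mu$ equal $\mu_k$ on $R_k$. Squaring and integrating, with a sum over the vertices, gives $\|\mu\|\le C\Delta$. With (\ref{eq:B}) we have
\begin{equation}
|u|\le\mu,\qquad\varphi_k\le\mu_k\text{ on }\Omega,\qquad\|\omega\|\le C\Delta\quad\text{for}\quad\omega=\mu+\sum_{h\in\cH_+}B(|h|/2). \label{eq:mu}
\end{equation}
By admissibility $u$ is $C/\lambda$-Lipschitz. Integrating $u^2$ around a point where $|u|$ is largest therefore gives
\begin{equation}
\max_k\mu_k\le\max_\Omega|u|+C_0\Delta\le C\lambda^{-1}\Delta^{2/(N+2)} . \label{eq:sup}
\end{equation}

\paragraph{Choice of a scale.}
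Consider the scales $\varepsilon=\tau^{4i}$, $i=1,\dots,\lceil1/\tau\rceil$. Their windows $[\tau\varepsilon,\varepsilon/\tau^2]$ are disjoint. For $S\subseteq\cH$ define the zone
$$
\Omega_S=\{x\in\Omega:\ |h(x)|<\tau\varepsilon\text{ for }h\in S,\quad|h(x)|>\varepsilon/\tau\text{ for }h\in\cH\setminus S\},
$$
and let $X$ be the set of points in no zone. Call a region $R_k$ \emph{intermediate} if $\max_{R_k}|h|$ lies in the window for some $h\in\cH$, and let $Y$ be the union of these regions. A given point belongs to $X\cup Y$ for at most $2|\cH|$ of the scales. So we can fix a scale with
\begin{equation}
\|\omega{\bf 1}_{X\cup Y}\|\le C\sqrt\tau\,\Delta . \label{eq:gap}
\end{equation}
We assume, and verify at the end, that
\begin{equation}
\max_k\mu_k\le\tau\varepsilon,\qquad\Delta\le\tau\varepsilon^2 . \label{eq:small}
\end{equation}

\paragraph{The shrinking operator.}
Let $x\in\Omega_S$. As $\tau$ is small, the hyperplanes of $S$ meet in a non-empty flat $M_S$, with $M_\emptyset=\mathbb{R}^N$. Let $\pi$ be the orthogonal projection onto $M_S$, and put
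$$
\xi=x-\pi x,\qquad\Psi x=\pi x+\frac{\xi}{1-t},\qquad\text{so that}\quad|\xi|\le C\tau\varepsilon,\quad x=(1-t)\Psi x+t\,\pi x .
$$
The ball of radius $\varepsilon/(2\tau)$ about $\pi x$ meets no hyperplane outside $S$. Within this ball, $\Omega$ and its chambers are cones with apex $\pi x$. In particular $\pi x$ and $\Psi x$ lie in $\Omega$, and $P^*$ is affine on each ray from $\pi x$ within the ball.

Define $\cT g(x)=(1-t)g(\Psi x)$ on the zones and $\cT g=0$ on $X$. On each zone $\Psi$ is affine with Jacobian determinant at least $1$, and it moves points by at most $C\tau\varepsilon$. Different zones therefore have disjoint images. Since $\alpha$ is Lipschitz and positive,
\begin{equation}
\|\cT g\|\le(1-t)(1+C\tau)\|g\| . \label{eq:T}
\end{equation}

\paragraph{The $\max$ neuron.}
The function
$$
g_k(x)=\max\{\varphi_k(p):\ p\in\Omega,\ |p-x|\le\varepsilon\}
$$
is concave on the $\varepsilon$-neighbourhood of $\Omega$. Let $a_k$ be an affine majorant which touches it at the centre $x_k$ of $R_k$, and set
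$$
\ell_k'=\ell_k-t\,a_k .
$$
By (\ref{eq:mu}), $|g_k|\le\mu_k$ on $R_k$ and on the ball of radius $\varepsilon$ about $x_k$. Hence, using (F2) for the first bound,
\begin{equation}
|a_k|\le C\mu_k\text{ on }R_k,\qquad|\nabla a_k|\le2\mu_k/\varepsilon\le2\tau . \label{eq:a}
\end{equation}
Let $\ell_k^*$ be a piece of $P^*$ which is active at $x_k$. Applying (F2) to $P^*-\ell_k$ gives
\begin{equation}
0\le P^*-\ell_k^*\le C\mu_k\quad\text{on }R_k . \label{eq:piece}
\end{equation}

For $x$ in a zone and any $k$, whether or not $x\in R_k$, the function $\varphi_k$ is affine on the segment from $\pi x$ to $\Psi x$. So
\begin{equation}
\ell'_k(x)-P^*(x)=(1-t)\varphi_k(\Psi x)-t\big(a_k(x)-\varphi_k(\pi x)\big). \label{eq:id}
\end{equation}
Since $a_k(x)\ge g_k(x)\ge\varphi_k(\pi x)$ and $\varphi_k\le u$, it follows that $P'-P^*\le\cT u$ on the zones. On $X$ we use $a_k\ge\varphi_k$ and (\ref{eq:a}) to get $-C\mu\le P'_{\lin}-P^*\le P'-P^*\le\mu$, which is negligible by (\ref{eq:gap}).

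It remains to bound $P'_{\lin}$ from below on the zones. For $x\in R_k\cap\Omega_S$, equation (\ref{eq:id}) reads
$$
P'_{\lin}-P^*=\cT u-(1-t)F_1-tF_2-tF_3,
$$
$$
F_1=u(\Psi x)-\varphi_k(\Psi x),\qquad F_2=g_k(x)-\varphi_k(\pi x),\qquad F_3=a_k(x)-g_k(x).
$$
These three functions are non-negative, and we set them to zero on $X$. We show that each is $\approx0$.

\emph{The term $F_1$.} It vanishes for $S=\emptyset$. Otherwise write $x=p+s\nu$ with $p=\pi x$, a unit vector $\nu$ normal to $M_S$, and $s\le C\tau\varepsilon$. The function $f(s)=u(p+s\nu)$ is convex on $[0,\varepsilon/(2\tau)]$. On this ray $\varphi_k$ is an affine minorant which touches $f$ at $x$. With $\beta=t/(1-t)\le\frac13$ we get
$$
F_1\le f(s+\beta s)-2f(s)+f(s-\beta s)\le\beta s\,f''\big([s-\beta s,s+\beta s]\big),
$$
where $f''$ is a non-negative measure. Consider a dyadic interval $s\in[b,2b]$, and let $K^2$ be the mean of $f^2$ on $[b/4,4b]$. The interior estimate gives $f''([b/2,3b])\le CK/b$. So the right side above is at most $C\beta K$, and its integral over $[b,2b]$ is at most $C\beta^2bK$. The integral of its square is thus at most $C\beta^3\int_{b/4}^{4b}f^2$. In polar coordinates about $M_S$ the volume element is a power of $s$, which varies by a bounded factor on $[b/4,4b]$. Summing over dyadic $b\le C\tau\varepsilon$ and integrating over the rays which meet $\Omega_S$ gives $\|F_1\|\le Ct^{3/2}\|u\|$.

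\emph{The term $F_2$.} The function $\Phi(d)=\varphi_k(\pi x+d)-\varphi_k(\pi x)$ extends from $|d|\le\varepsilon/(2\tau)$ to a concave, positively homogeneous function on the tangent cone of $\Omega$ at $\pi x$. It is linear on the cone of each chamber. These cones depend only on $S$. Fix a finite set of unit vectors $d_l$ which generate them. Each $d$ in one of the cones is a non-negative combination of the generators of that cone, with coefficient sum at most $C|d|$. Hence $F_2(x)\le C\varepsilon\max_l\Phi(d_l)_+$.

Concavity and homogeneity make $\Phi$ superadditive. With $L=\varepsilon/(4\tau)$ we have $x+Ld_l\in\Omega$ and
$$
L\,\Phi(d_l)\le\Phi(\xi+Ld_l)-\Phi(\xi)=\varphi_k(x+Ld_l)-\varphi_k(x)\le u(x+Ld_l)-u(x).
$$
The right side does not involve $k$, and only a bounded number of translations occur. So $\|F_2\|\le C\tau\|u\|$.

\emph{The term $F_3$.} On an intermediate region $F_3\le C\mu_k$, which is negligible by (\ref{eq:gap}). For any other region let $S=\{h:\max_{R_k}|h|<\tau\varepsilon\}$. Each $h\notin S$ has $\max_{R_k}|h|>\varepsilon/\tau^2$. By (F1), all but a fraction $C\tau$ of $R_k$ lies in this one zone $\Omega_S$.

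We claim that $P^*(\pi x)=\ell_k^*(\pi x)$ for $x\in R_k\cap\Omega_S$. By (\ref{eq:piece}) and (\ref{eq:small}) the difference is at most $C\tau\varepsilon$. On the ball of radius $\varepsilon/(2\tau)$ about $\pi x$ in $M_S$, the function $P^*-\ell_k^*$ is non-negative, and it is the restriction of a difference of two pieces of $P^*$. There are finitely many such restrictions. A non-zero one is a constant of at least $c$, or has slope at least $c$. Its value at $\pi x$ is then at least $c\varepsilon/\tau$. This is impossible for small $\tau$, which proves the claim.

Hence the affine function $A=(\ell_k-\ell_k^*)\circ\pi$ satisfies $g_k-A=F_2$ on $R_k\cap\Omega_S$. By (F1), $|R_k|\max_{R_k}A^2\le C\int_{R_k\cap\Omega_S}(\mu_k^2+F_2^2)$. Apply (F2) to the convex function $A-g_k$ with its minorant $A-a_k$. This gives
$$
\int_{R_k}(a_k-g_k)^2\le C\int_{R_k}(g_k-A)^2\le C\int_{R_k\cap\Omega_S}F_2^2+C\tau\mu_k^2|R_k| .
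$$
Summing over $k$ yields $\|F_3\|\le C\sqrt\tau\,\Delta$.

Since $P'_{\lin}\le P'\le P^*+\cT u$ on the zones, we have shown
\begin{equation}
P'-P^*\approx\cT u,\qquad P'_{\lin}-P^*\approx\cT u . \label{eq:P}
\end{equation}

To restore admissibility, replace $\ell'_k$ by $(1-\tau)\ell'_k+\tau\ell_k^*$. For small $\lambda$ the slope components of $P^*$ are at most $1/\lambda-1$ in absolute value. By (\ref{eq:a}), the new ones are at most $(1-\tau)(1/\lambda+\tau/2)+\tau(1/\lambda-1)\le1/\lambda$. By (\ref{eq:piece}), the new left sides in (\ref{eq:P}) both lie between $(1-\tau)(P'_{\lin}-P^*)-C\tau\mu$ and $(1-\tau)(P'-P^*)$. So (\ref{eq:P}) still holds.

\paragraph{The $\min$ neurons.}
We construct weights with
\begin{equation}
Q'-Q^*\approx\cT v,\qquad Q'_{\lin}-Q^*\approx\cT v,\qquad m'\le(1-t)m+tm^* . \label{eq:Q}
\end{equation}
If $\cH_+$ is empty, take $z'_j=(1-t)z_j$. Then $Q'=Q'_{\lin}=(1-t)v$, and (\ref{eq:Q}) follows because $v$ is $\Delta$-Lipschitz and $|v|\le C\Delta\le C\omega$.

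Otherwise we use the direction of \cite{ZGJ}. Call $j$ \emph{near} if $\delta_j\le\varepsilon$. Distribute $q_h$ over the near $j\in h$ in shares $q_j$ proportional to $m_j$, and put $q_j=0$ for the others. By (\ref{eq:second}), (\ref{eq:mass}) and (\ref{eq:small}), the near neurons of $h$ have total weight within $C\tau$ of $q_h$. So $|q_j-m_j|\le C\tau m_j$ for near $j$. Set
$$
z_j'=(1-t)z_j+t\,q_jh\qquad(j\in h).
$$
The bound on $m'$ is the triangle inequality. As in (\ref{eq:split}), the cluster of $h$ contributes to $Q'-Q^*$
\begin{equation}
(1-t)\sigma(Z_h-q_hh)+2\sum_{j\in h}\Big(\sigma\big[(1-t)z_j+t\,q_jh\big]\Big)_- . \label{eq:Q1}
\end{equation}
Its absolute value is at most $C\omega$, which is negligible on $X$. On a zone $\Omega_S$, the value $h(\Psi x)$ has the sign of $h(x)$ and at least half its size. The contribution of the cluster to $\cT v$ is therefore
\begin{equation}
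(1-t)\sigma(Z_h-q_hh)(\Psi x)+2\sum_{j\in h}\Big(\sigma\big[(1-t)z_j+t\,\xi^T\nabla z_j\big]\Big)_- . \label{eq:Q2}
\end{equation}
By (\ref{eq:Z}) the first terms of (\ref{eq:Q1}) and (\ref{eq:Q2}) differ by at most $C\tau\Delta$. Term $j$ vanishes in both sums unless $|h(x)|\le2\delta_j$. In that case $|q_jh-\xi^T\nabla z_j|\le C\tau m_j\delta_j$, for the following reasons.
\begin{itemize}
\item If $j$ is not near, then $q_j=0$ and $|\xi|\le C\tau\varepsilon\le C\tau\delta_j$.
\item If $j$ is near, then $|h(x)|\le2\varepsilon$ forces $h\in S$, so $\xi^T\nabla h=h(x)$. The expression becomes $(q_j-m_j)h-m_j\xi^T\nabla e_j$.
\end{itemize}
The two sums thus differ by at most $C\tau B(|h|/2)$, which proves the first part of (\ref{eq:Q}).

Neuron $j$ contributes to $Q'-Q'_{\lin}$ only where $z_j$ and $z'_j$ have opposite signs. There $z_j$ and $h$ have opposite signs, so $|h|\le\delta_j$. As $q_j\le2m_j$, this implies $|z'_j|\le2tm_j\delta_j$ and $|z_j|/m_j\le3t\delta_j$. The last condition defines a slab of volume at most $Ct\delta_j$. By (\ref{eq:B}),
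$$
\|Q'-Q'_{\lin}\|^2\le Ct^3\sum_{i,j}m_im_j\delta_i\delta_j\min(\delta_i,\delta_j)\le Ct^3\Delta^2,
$$
which completes (\ref{eq:Q}).

\paragraph{The contraction.}
By (\ref{eq:P}), (\ref{eq:Q}) and $r=u-v$, the two entries of the maximum in (\ref{eq:Uhat}) are $\approx\cT r$ and $\approx-\cT r$. So the maximum is $\approx|\cT r|$. With (\ref{eq:T}) and Theorem \ref{th:bound}, the trial weights satisfy
$$
\hat U-\lambda m^*\le(1-t)E+C_1t^{3/2}\Delta\le\big(1-t+C_1t^{3/2}/\lambda\big)E .
$$
Choose $t=(\lambda/2C_1)^2$, which is small for small $\lambda$. The factor becomes $1-t/2$.

It remains to verify (\ref{eq:small}). We have $\tau=c\lambda^6$ and $\varepsilon\ge\tau^{8/\tau}$, so $\tau\varepsilon^2\ge\exp(-C\lambda^{-6}\log(1/\lambda))$. If $E\le\exp(-\lambda^{-7})$ and $\lambda$ is small, then (\ref{eq:small}) follows from $\Delta\le E/\lambda$ and (\ref{eq:sup}).

The trial weights depend on the target, but the learning step does at least as well, up to its tolerance. We have arrived at the main estimate.

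\begin{theorem}\label{th:contract}
For every continuous piecewise linear target $y$ there are $\lambda_0,c_0>0$, depending only on $\Omega$, $\alpha$ and $y$, with $c_0\lambda_0^2\le\frac14$ and the following property. Let $\lambda\le\lambda_0$. Consider any admissible network (\ref{eq:net}), with any number of neurons and any pattern, whose excess cost satisfies $E\le\exp(-\lambda^{-7})$. Then
$$
\inf\hat U-\lambda m^*\le(1-c_0\lambda^2)E ,
$$
where the infimum is over admissible weights. Hence a learning step with tolerance $\zeta$ gives
\begin{equation}
E'\le(1-c_0\lambda^2)\,E+\zeta . \label{eq:main}
\end{equation}
\end{theorem}

With sufficiently small tolerances the excess stays below the threshold and decays exponentially. By Theorem \ref{th:bound}, so do $\|r\|$, $\|P-P^*\|$ and $\|Q-Q^*\|$. The theorem has three further consequences.
\begin{itemize}
\item \emph{No false equilibrium lies below the threshold.} Call $W$ an equilibrium if it satisfies the first-order conditions for $U$ with the pattern frozen, with Lagrange multipliers for the slope bounds. These are the rest points of gradient learning. Such a $W$ minimizes the convex function $\|P'_{\lin}-Q'_{\lin}-y\|+\lambda m'$, which is at most $\hat U$. So $\inf\hat U=U$, and either $E=0$ or $E>\exp(-\lambda^{-7})$.

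\item \emph{Every convergent creation rule is finite.} Fix $\lambda\le\lambda_0$ and take any procedure which alternates creation with learning up to an equilibrium. If its costs tend to the infimum of $U$, then by the previous point the error is exactly zero after finitely many rounds. Example \ref{ex:pyr} shows that networks of ReLUs alone cannot have this property.

\item \emph{Finitely many or perturbed measurements need no larger network.} Replacing $y$ by any $\check y$ with $\|\check y-y\|\le\zeta$ changes $\hat U$ by at most $\zeta$. A step with tolerance $\zeta$ for $\check y$ thus has tolerance $3\zeta$ for $y$. If $3\zeta\le c_0\lambda^2\exp(-\lambda^{-7})$, then after $i$ steps the excess is at most $(1-c_0\lambda^2)^iE+3\zeta/(c_0\lambda^2)$. For instance, $\check y$ may be the nearest-neighbour interpolant of measurements on a grid of mesh $c\zeta$.
\end{itemize}

Note that for a convex target and no $\min$ neurons the penalty disappears. Theorem \ref{th:contract} is then a statement on least-squares fitting of one $\max$ neuron with bounded slopes and arbitrarily many pieces.

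\section{Finite neuron creation}\label{sec:create}

This section gives a rule which reaches the threshold without knowing $\lambda_0$, $m^*$ or the number of pieces of $y$. It uses the two creation operations of \cite{LGS}, neither of which changes $\hat y$ or $U$:
\begin{itemize}
\item Duplicate a basic neuron $\ell_k$, and divide its region between the two copies by a hyperplane.
\item Insert a $\min$ neuron with $z_j=0$, whose sign $\sigma_j$ is the sign of some affine function.
\end{itemize}

\begin{definition}\label{def:fine}
A pattern is $\rho$-fine if all regions have diameter at most $\rho$, and if for every unit $h$ with a zero in $\Omega$ some $\sigma_j$ equals $\sign h$ on $\{|h|>\rho\}$.
\end{definition}

Finitely many creations make a pattern $\rho$-fine. It suffices to cut the regions along a grid and to insert one zero neuron for each element of a $\rho$-net of such unit functions.

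Given a $\rho$-fine pattern with small $\rho$, let $\ell'_k$ be a piece of $P^*$ which is active somewhere in $R_k$. For each $h\in\cH_+$ let $z'_j=q_hh$, with $j$ from Definition \ref{def:fine}, and set the other $z'_j$ to zero. These $j$ are distinct, because any two members of $\cH_+$ have opposite signs somewhere in $\Omega$. Then $P^*-C\rho\le P'_{\lin}\le P'\le P^*$ and $Q^*-C\rho\le Q'_{\lin}\le Q'=Q^*$. For $\lambda\le\lambda_0$ this gives
\begin{equation}
\inf\hat U\le\lambda m^*+C\rho . \label{eq:fine}
\end{equation}

\begin{definition}\label{def:rule}
The creation principle runs in rounds $n=1,2,\dots$, with $\lambda=n^{-1/8}$ in round $n$.
\begin{enumerate}
\item Perform finitely many creations, chosen in any way, such that either {\rm(a)} $\inf\hat U\le U-1/n$, or {\rm(b)} the pattern is $2^{-n}$-fine.
\item Perform learning steps $i=1,2,\dots$ with tolerances $2^{-n-i}$. If $\|r\|>2^{-i/n}$ after step $i$, the error counts as persistent and round $n+1$ begins.
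\end{enumerate}
\end{definition}

Alternative (a) admits any error-driven heuristic as long as it makes progress. Alternative (b) is always available.

Suppose that a round with large $n$ uses (b), and put $\theta=1-c_0n^{-1/4}\ge\frac34$. By (\ref{eq:fine}), the excess after the first step is $E_1\le C2^{-n}$. As long as the excess is below the threshold $\exp(-n^{7/8})$, inequality (\ref{eq:main}) gives $E_i\le\theta E_{i-1}+2^{-n-i}$, and hence
$$
E_i\le C_2\,2^{-n}\theta^i .
$$
Choose $n_1\ge2$ so large that, for all $n\ge n_1$, this applies with $C_22^{-n}\le\exp(-n^{7/8})$ and $\theta\le2^{-1/n}$. By induction the excess then stays below the threshold, and $\|r\|\le2E_i\le2^{-i/n}$ for all $i$. Such a round never ends.

Every round $n\ge n_1$ which does end has therefore used (a). Zero weights give $\hat U=\|y\|$, so after the very first step the cost is at most $\|y\|$ plus its tolerance. Afterwards the cost can rise only through the tolerances, and all tolerances together sum to at most $1$. Since $U\ge0$, the sum of $1/n$ over the completed rounds $n\ge n_1$ is at most $\|y\|+1$. The harmonic series diverges, so the number of rounds is bounded.

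In the last round $\|r\|\to0$ and the number of neurons does not increase. The normalized $z_j$ are bounded because $m$ is. Hence $P=\hat y+Q$ is bounded in norm, and by the slope bound so are the weights of all basic neurons with a region. A subsequence of the weights converges to an error-free network. This completes the proof of the following result.

\begin{theorem}\label{th:create}
For every continuous piecewise linear target $y$ on $\Omega$, in any dimension, there is a number $n_0$ depending only on $\Omega$, $\alpha$ and $y$ such that the following holds. From any initial network (\ref{eq:net}), and for all choices allowed by Definition \ref{def:rule}:
\begin{itemize}
\item there are at most $n_0$ rounds of creation;
\item the final topology has weights with $\hat y=y$ on all of $\Omega$;
\item $i$ learning steps into the last round, $\|\hat y-y\|\le2^{-i/n_0}$.
\end{itemize}
\end{theorem}

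Note that the test in Definition \ref{def:rule} also controls the earlier rounds. Over the whole run, at most $n_0(1+n_0\log_2(1/\eta))$ learning steps end with an error above $\eta\in(0,1)$.

Also note that if round $n$ uses a grid and a net of mesh $c2^{-n}$, it multiplies the size by at most $C2^{nN}$. The size is then bounded in terms of $n_0$ and the initial size, independently of the accuracy. Fitting on a net to reach a local regime also appears in \cite{ZGJ,ZhouGe}. In general the net contains none of the true edges, which are found by the subsequent learning.

\section{Summary}

This paper answers the question of finite neuron creation raised in \cite{LGS}, for all continuous piecewise linear targets on a convex polytope:
\begin{itemize}
\item A small penalty on the $\min$ neurons selects one exact representation of the target. Theorem \ref{th:bound} bounds the distance to it linearly in the excess cost.
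\item Near this representation, a network of any size can shrink its error towards the faces of the target by moving its own weights. Theorem \ref{th:contract} turns this into an exponential rate, and into a range of costs free of false equilibria, both independent of the size.
\item Duplication and insertion of zero neurons therefore reach a correct topology in a bounded number of rounds. By Theorem \ref{th:create} the error converges exponentially from any start.
\end{itemize}

The exponential rate is proved for the convex step (\ref{eq:Uhat}) and the networks (\ref{eq:net}). For plain gradient learning we obtain only the absence of false equilibria below the threshold. The bound on the final size is finite but far from practical, because the choice of scale makes the threshold exponentially small in $1/\lambda$. Whether a polynomial threshold holds, and whether the penalty can be dropped for non-convex targets, remain open.

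\end{document}
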